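# Optimal Approximation Preserving Coresets in Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximation preserving coreset (APC) is a summary from which any approximate clustering can be turned into an almost equally good clustering of the input. Prabhu, Schwiegelshohn and Shyam constructed APCs for $k$-means that lose a factor $1+\varepsilon$ in Euclidean space and a factor $4+\varepsilon$ in general metrics. We determine what is possible for general norms. If the dual norm has Rademacher type $q/(q-1)$ with constant $T$, then $\tilde O(kT^q\varepsilon^{-q-1})$ sensitivity samples form a composable $(1+\varepsilon)$-APC for $k$-median and $k$-means. For this class of norms, the bound is optimal in $k$, $T$ and $\varepsilon$, up to logarithmic factors, among all composable coresets with weights of bounded precision. In particular, for norms within a factor $5$ of the Euclidean norm, the optimal size is $\tilde\Theta(k\varepsilon^{-3})$, while strong coresets can need $\Omega(d)$ points.

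## 1 Introduction

Large clustering instances are commonly solved by compressing the data first and clustering the summary afterwards. Given a set $P$ of $n$ points in a normed space and a power $z\ge1$, the task is to find a set $S$ of $k$ centers minimizing
$$\mathrm{cost}(P,S)=\sum_{p\in P}\min_{s\in S}\|p-s\|^z .$$
This is $k$-median for $z=1$ and $k$-means for $z=2$. The classical summary is a *strong coreset*, a weighted subset $\Omega$ with $\mathrm{cost}(\Omega,S)\in(1\pm\varepsilon)\,\mathrm{cost}(P,S)$ for every $S$.

Prabhu, Schwiegelshohn and Shyam [PSS26] observed that a clustering pipeline needs less. It is enough that a good solution for $\Omega$ can be *lifted* to a good solution for $P$. For Euclidean $k$-means they achieve this with a loss of $1+\varepsilon$ using $\tilde O(k\varepsilon^{-3})$ points, where strong coresets may need $\Omega(k\varepsilon^{-4})$. In arbitrary metrics they lose a factor $4+\varepsilon$, and they show that $4$ cannot be beaten by summaries of bounded size.

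Thus accurate APCs were available only where dimension-free strong coresets already exist, and they saved at most a factor $1/\varepsilon$. This leaves the reach of the notion open.

> In which spaces can approximation guarantees be preserved up to $1+\varepsilon$ by a summary whose size is independent of the dimension, and how large must that summary be?

### 1.1 Our Contributions

We answer this question for normed spaces, up to equivalence of norms.

**Definition 1.1** ([PSS26]). A summary $\Omega$ is a *$\beta$-APC* for $P$ if a lifting algorithm, given the summary and any $\alpha$-approximate solution for $\Omega$, computes an $\alpha\beta$-approximate solution for $P$. A construction is *composable* if summaries built separately for the parts of a partition of $P$ together form an APC for $P$.

The relevant property of the norm is the equal-norm Rademacher type of its dual $\|\cdot\|_*$.

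**Definition 1.2.** Let $T\ge1$ and $q\ge2$. A norm is a *$(T,q)$-norm* if, for all $n$, all $g_1,\dots,g_n$ in the dual unit ball, and independent uniform signs $\sigma_i$,
$$\mathbb E\Big\|\sum_{i=1}^n\sigma_ig_i\Big\|_*\le Tn^{1-1/q}.$$

The following examples are standard; see [TJ74] for Schatten norms.

| Norm | $T$ | $q$ |
|---|---|---|
| within a factor $K$ of $\ell_p$, $2\le p<\infty$ | $K$ | $p$ |
| $\ell_p$ and Schatten-$p$, $1<p<\infty$ | $O_p(1)$ | $\max\{2,p\}$ |
| trace norm on $d\times d$ matrices | $O(\sqrt{\log d})$ | $2$ |
| unit ball with $\mathrm{poly}(d)$ vertices, such as earth mover's distance over any $d$-point metric | $O(\sqrt{\log d})$ | $2$ |

**Theorem 1.3.** Fix $z\ge1$ and $q\ge\max\{2,z\}$. For every $(T,q)$-norm and $k\ge2$, sensitivity sampling gives a composable $(1+\varepsilon)$-APC with
$$O\big(kT^q\varepsilon^{-q-1}\log(tkT/\varepsilon)\big)$$
points for each of $t\ge1$ parts. The lifting algorithm solves polynomially many convex programs.

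No composable construction does substantially better, whatever its running time. As in [PSS26], some restriction on the summary is needed, since one real weight could encode an entire solution. We allow any input points together with arbitrary additional bits.

**Theorem 1.4.** Fix $z\ge1$ and $q\ge2$. For every $T\ge1$, every even $k$ and every sufficiently small $\varepsilon$, there is a norm within a factor $5T$ of $\ell_q$ for which the following holds on inputs of size $n=\mathrm{poly}(k,T,1/\varepsilon)$.

1. A composable $(1+\varepsilon)$-APC construction that keeps $s$ input points and $b$ bits from each of two parts, and succeeds with probability at least $1/2$, has $b+s\log n=\Omega(kT^q\varepsilon^{-q-1})$.
2. Sensitivity sampling needs $\Omega(kT^q\varepsilon^{-q-1})$ samples with any lifting algorithm, even for a single part.

The gap between APCs and strong coresets is unbounded, even for constant $k$ and $\varepsilon$.

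**Theorem 1.5.** There are norms on $\mathbb R^d$ within a factor $5$ of the Euclidean norm for which strong coresets need $\Omega(d)$ points, already for $k=1$ and $\varepsilon=1/40$.

These bounds classify all infinite-dimensional Banach spaces $X$. Let $q_X$ be the infimum of those $q$ for which the norm of $X$ is a $(T,q)$-norm for some $T$, and let $q_X=\infty$ if there is none.

**Corollary 1.6.** Let $1\le z\le2$, and take the worst case over all norms within a factor $100$ of the norm of $X$.

1. If $q_X<\infty$, then for even $k$ the optimal size of a composable $(1+\varepsilon)$-APC, in the model of Theorem 1.4 with $b=O(s\log n)$, is $k\varepsilon^{-q_X-1+o(1)}$ up to factors of $\log k$.
2. If $q_X=\infty$, then even for $k=1$, no bounded number of points and bits achieves a factor below $2^z$.

Our optimality statements concern classes of norms, and an individual norm may admit smaller summaries. For the Euclidean norm itself, Theorem 1.3 recovers the bound of [PSS26].

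### 1.2 Related Work

Strong coresets for clustering originate in [HM04], and sensitivity sampling in [LS10, FL11]. In Euclidean space their size is independent of the dimension [SW18] and is now known up to logarithmic factors [CSS21, CLSS22, HLW24, HHLX26]. Sensitivity sampling attains these bounds for $k$-median and $k$-means [BCPSS24]. For an arbitrary norm on $\mathbb R^d$ and $z\le2$, the best $(1+\varepsilon)$ guarantee we know of is the strong coreset of size $\tilde O(kd\varepsilon^{-2})$ for doubling metrics [CSS21].

Weak coresets preserve only near-optimal solutions [FMS07, FL11]. Stable coresets preserve the order of costs, and have been studied for the Euclidean $1$-median [CKP26] and for the $1$-median in $\ell_p$ with $p\le2$ [CK26]. The latter result, like the dimension-free coresets for $\ell_1$ that follow from [JKLZ24], relies on an isometric embedding into squared Euclidean distances. Such embeddings are not available for general norms.

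In stochastic convex optimization, learning is possible without uniform convergence [SSSS09, Fel16], and [CLY24] bound the sample complexity of empirical minimizers in general norms by $\tilde O(d/\varepsilon)$ plus a Rademacher term. Our hard functions adapt those of [Fel16]. Our witness centers are built by bagging [Bre96], following its use for optimal learning in [Lar23, Mon26]. Their analysis uses sample compression [LW86], which was applied to clustering in [BD07] and to robust learning in [MHS19].

### 1.3 Technical Overview

**Witness sets.** The method of [PSS26] is to round every solution into a small family of *witnesses* and take a union bound over that family. Their Euclidean witnesses are means of $O(1/\varepsilon)$ points. In a general norm, means are not good centers, so we describe a center by constraints of the form "the center is within distance $\theta$ of $p$". An arbitrary point satisfying a random list of constraints may violate most of the others. However, averaging feasible points over all halves of the list reduces the mean violation to $O(\delta)$ with $O((T/\delta)^q)$ constraints. A union bound at $\delta=\varepsilon$ then suggests $kT^q\varepsilon^{-q-2}$ samples. Two further ideas save the last factor of $1/\varepsilon$.

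**One-sided chaining.** Chaining, as used for coresets since [CLSS22], needs approximations that are close at consecutive scales. Ours are only one-sided: a coarse witness may be much cheaper than the given solution on some points. We compute witnesses at all scales and keep the cheapest. Its saving on the sample pays for the additional variance (Lemma 2.3).

**Far clusters.** For $k$-means, a good solution may serve a few clusters from far away, which increases the variance. This phenomenon drives the lower bound of [HLW24]. We first run local search. Normalize the optimum to be about $1$, and let $\lambda\ge2/k$ bound the gain from adding a center. Then a sample point contributes at most $\lambda k$ times its fair share of the cost. On the other hand, removing any center costs about $\lambda$, so all but $O(1/\lambda)$ centers are isolated.

Near an isolated center the problem is convex, and we treat it separately. Conditioned on the samples in these regions, the cost of the remaining points has a description of length proportional to $1/\lambda$ rather than $k$. The two factors of $\lambda$ cancel. A related tradeoff appears in [BCPSS24] for inputs that are assumed to be stable.

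**Lower bound.** We build a norm in which two centers gain $\Theta(\varepsilon)$ by moving in opposite directions along any of $2^{\Theta((T/\varepsilon)^q)}$ codewords. An $\varepsilon$-fraction of the points penalizes every codeword except a secret one, and each such point reveals only $O(1)$ bits of the secret.

### 1.4 Organization of the Paper

Section 2 describes the summary and states our concentration bounds, which are proved in Appendix A. Section 3 gives the lifting algorithm and proves Theorem 1.3. Section 4 contains the lower bounds and the classification.

## 2 Sensitivity Sampling

Constants in $O(\cdot)$ and $\lesssim$ depend only on $z$ and $q$. We use $(a+b)^z\le2^{z-1}(a^z+b^z)$ without comment. We assume that $\varepsilon=2^{-\bar h}$ for a sufficiently large integer $\bar h$. The input is split into parts $P^1,\dots,P^t$, and for a large constant $K$ we set
$$m=KkT^q\varepsilon^{-q-1}\log(tkT/\varepsilon).$$

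> **Algorithm 1: Summary of a part $P^u$**
>
> 1. Compute an $O(1)$-approximate solution with $k$ distinct centers from $P^u$, or take all of $P^u$ if it has fewer distinct points. Call these centers *representatives*. For a cluster $C$ with representative $a_C$, let $\Delta_C=\mathrm{cost}(C,a_C)/|C|$. Let $\Gamma_u=\sum_C\mathrm{cost}(C,a_C)$.
> 2. Choose $\mu$ with $\sum_p\mu(p)\le2$ such that, for $p\in C$ and with $0/0=0$,
> $$\mu(p)\ge\frac14\Big(\frac1{k|C|}+\frac{\mathrm{cost}(p,a_C)+\Delta_C}{\Gamma_u}\Big).$$
> 3. Independently take $\mathrm{Poisson}(m\mu(p))$ copies of each $p$, each of weight $w(p)=1/(m\mu(p))$.
>
> **Output:** the weighted sample, the representatives with their cluster sizes, and $\Gamma_u$.

The distribution of [BCPSS24, PSS26] is a valid choice of $\mu$, and it is the one meant in Theorem 1.4(2). Step 3 is i.i.d. sampling with a Poisson number of draws. One may round $\mu$ and $\Gamma_u$ up to powers of two, so bounded precision suffices.

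Let $\Omega$ be the union of the samples and $\mathcal R$ the set of all representatives. Let $A\subseteq\mathcal R$, with $|A|=k$, be an $O(1)$-approximate solution for the representatives weighted by their cluster sizes. Put
$$\Gamma=\sum_u\Gamma_u+\sum_C|C|\,\mathrm{cost}(a_C,A).$$
As in [GMMMO03], $\sum_u\Gamma_u\lesssim\mathrm{OPT}(P)$ and the triangle inequality give $\Gamma\lesssim\mathrm{OPT}(P)$. If $|\mathcal R|<k$ or $\Gamma=0$, we already have a solution of cost zero. Otherwise we rescale so that $\Gamma=1$. All these objects are fixed before sampling. For $p\in C$ we have
$$w(p)\le\frac{4k|C|}m,\qquad w(p)\big(\mathrm{cost}(p,a_C)+\Delta_C\big)\le\frac4m. \tag{1}$$

**Lemma 2.1.**

1. With probability at least $0.99$, the following event $E$ holds. Each part has at most $4m$ samples, and each cluster $C$ of each part $P^u$ satisfies
$$|C|/2\le w(\Omega\cap C)\le2|C|,\qquad \mathrm{cost}(\Omega\cap C,a_C)\le2\,\mathrm{cost}(C,a_C)+\Gamma_u/k .$$
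2. For each fixed $S$, with probability at least $0.99$, $\mathrm{cost}(\Omega,S)\in(1\pm\varepsilon)\,\mathrm{cost}(P,S)$.

Event $E$ implies $\mathrm{cost}(\Omega,A)\lesssim1$.

**A second sample.** For the analysis, let $\Omega'$ be an independent copy of $\Omega$, and let $\Sigma$ be the multiset union of the two. Write $\Omega f=\sum_{p\in\Omega}w(p)f(p)$. Call a function $f$ *$L$-balanced* if
$$|\Omega'g-\Omega g|\le\Big(L\sum_{p\in\Sigma}w(p)^2f(p)^2\Big)^{1/2}\quad\text{for both } g=f\text{ and }g=|f| .$$

We describe functions by *words*. A symbol of a word is a point of $\Sigma\cup\mathcal R$, an integer of absolute value at most $2/\varepsilon$, or a separator.

**Lemma 2.2.** Suppose that, given $\Sigma$, every word determines a region of the space and a function that vanishes outside that region. The function may also depend on which points of $\Sigma$ *outside* the region belong to $\Omega$. Then with probability at least $0.99$ the following event $\mathcal B$ holds: for every $\ell\ge1$, the function of every word of length $\ell$ is $O(\ell\log(tm))$-balanced.

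Let $\omega$ be the probability distribution on the scales $\{0,\dots,\bar h\}$ with $\omega_h\propto2^{3h/2}$. It satisfies
$$\sum_h\omega_h2^{-h}\lesssim\varepsilon. \tag{2}$$

**Lemma 2.3 (One-sided chaining).** Let $f,f_0,\dots,f_{\bar h}\ge0$ and $f_{-1}=0$. Suppose that for all $h$, we have $w(p)f_h(p)\le R$ on $P$, and $f_h-f_{h-1}$ is $L2^{qh}$-balanced. Then for every $j$,
$$\Omega'f_j\le\Big[\Omega f_j-\sum_h\omega_h\Omega f_h\Big]+(1+\varepsilon)\,\Omega f+2\sum_h\omega_h\,\Omega(f_h-f)_++O(RL\varepsilon^{-q}).$$

The function $f$ is arbitrary, and only the positive part of $f_h-f$ appears. The bracket has mean zero for $j\sim\omega$, and it is nonpositive for the $j$ minimizing $\Omega f_j$.

## 3 Approximation Preserving Coresets for Normed Spaces

We prove the following, which gives Theorem 1.3 after rescaling $\varepsilon$.

**Theorem 3.1.** Consider a $(T,q)$-norm on $\mathbb R^d$ with $q\ge\max\{2,z\}$, and let $k\ge2$. With probability at least $0.9$, the sample has both of the following properties.

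1. $\mathrm{OPT}(\Omega)\le(1+\varepsilon)\,\mathrm{OPT}(P)$.
2. For every set $S$ of $k$ centers, with probability at least $3/4$ over its own coins, Algorithm 4 returns $k$ centers $S'$ with $\mathrm{cost}(P,S')\le(1+O(\varepsilon))\,\mathrm{cost}(\Omega,S)$.

Algorithm 4 reads only the summaries. It takes $\mathrm{poly}(t,m,d)$ steps, where a norm evaluation or a convex program in $d$ variables counts as one step.

Throughout this section, $\Omega$ satisfies $E$.

### 3.1 Local Search

> **Algorithm 2: Stabilize$(S)$**
>
> 1. If $\mathrm{cost}(\Omega,A)<\mathrm{cost}(\Omega,S)$, replace $S$ by $A$.
> 2. For each center $s$, let $b$ be its nearest representative and let $\varrho=\|s-b\|$. If no $p\in\Omega$ has $\|p-b\|\in[\varrho/2,\varrho/\varepsilon]$, move $s$ to $b$.
> 3. While replacing a center by a representative lowers $\mathrm{cost}(\Omega,S)$ by more than $1/k$, make such a swap.

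After step 1 the cost is $O(1)$. When step 2 moves a center, each sample point either gets closer to it or has its distance multiplied by at most $1/(1-\varepsilon)$. Hence the cost rises by $O(\varepsilon)$, and step 3 makes $O(k)$ swaps. From now on, $S=(s_1,\dots,s_k)$ denotes the result, and $V_1,\dots,V_k$ is the partition of $\Omega$ that it induces.

Let $b_i$ be the representative nearest to $s_i$. By step 2 we can choose a radius $r_i$ with
$$\|s_i-b_i\|\le r_i\le2\|s_i-b_i\|$$
that is either $0$ or of the form $2^l\|p-b_i\|$ with $p\in\Omega$ and an integer $|l|\le\bar h+1$. The closed ball $B_i=B(b_i,r_i)$ therefore contains $s_i$ and is described by $O(1)$ symbols. The lifted center will lie in $B_i$.

Let $\pi_i$ be the point of $A$ nearest to $s_i$, and put
$$\rho_i=\|s_i-\pi_i\|,\qquad D_i=\min_{j\ne i}\|\pi_i-s_j\|,\qquad c_i=\sum_{p\in V_i}w(p)\big(\|p-s_i\|+\rho_i\big)^z .$$
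Since $A\subseteq\mathcal R$, we have $r_i\le2\rho_i$. Call $i$ *isolated* if $\rho_i<D_i/100$. Set $\gamma_i=\rho_i/D_i$ if $i$ is isolated, and $\gamma_i=1$ otherwise.

**Homes.** For isolated $i$ and $j\neq i$, define
$$d_{ij}=\begin{cases}\|\pi_i-\pi_j\|&\text{if } j\text{ is isolated},\\ \|\pi_i-b_j\|+r_j&\text{otherwise.}\end{cases}$$
The *home* of $i$ is the ball $H_i=B(\pi_i,\min_{j\ne i}d_{ij}/10)$. If $i$ is not isolated, let $H_i=\emptyset$. Let $Q$ be the complement of the union of all homes.

Finally, put $\bar\psi_i(p)=(\|p-s_i\|+3r_i)^z$ and
$$\lambda=\max\Big\{\frac2k,\ \max_{a\in\mathcal R}\big(\mathrm{cost}(\Omega,S)-\mathrm{cost}(\Omega,S\cup\{a\})\big)\Big\}\lesssim1 .$$

**Lemma 3.2.**

1. $\sum_ic_i\lesssim1$ and $\sum_i\gamma_i^q\lesssim1/\lambda$.
2. Isolated centers have distinct points $\pi_i$. Let $i$ be isolated. If $p\in H_i$, then $\|p-s_i\|\le0.41D_i$ and $\|p-s_j\|\ge0.6D_i$ for all $j\ne i$. If $p\notin H_i$, then $\rho_i\le12\gamma_i\|p-\pi_i\|$.
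3. $w(p)\min_i\bar\psi_i(p)\lesssim\lambda k/m$ for all $p\in P$.
4. The numbers $R_i=\max_{p\in P\cap H_i}w(p)\bar\psi_i(p)$, with $\max\emptyset=0$, satisfy $\sum_iR_i\lesssim k/m$.

In particular, the homes are disjoint and $\Omega\cap H_i\subseteq V_i$.

*Proof.* (1) Every $p$ satisfies $\rho_i\le\|p-s_i\|+\mathrm{dist}(p,A)$. Hence $\sum_ic_i\lesssim\mathrm{cost}(\Omega,S)+\mathrm{cost}(\Omega,A)\lesssim1$.

The second claim is trivial if $\lambda=2/k$. Otherwise, adding some representative $a$ saves $\lambda$. Deleting $s_i$ costs no more in the presence of $a$ than in its absence. By local optimality, deleting $s_i$ from $S$ therefore costs at least $\lambda-1/k\ge\lambda/2$. Reassigning $V_i$ to the center that attains $D_i$ shows that
$$\lambda/2\le\sum_{p\in V_i}w(p)\big(\|p-s_i\|+\rho_i+D_i\big)^z .$$
We always have $\gamma_i\le1$ and $\gamma_iD_i\le100\rho_i$. Thus $\gamma_i^q\lambda\le\gamma_i^z\lambda\lesssim c_i$, and we sum over $i$.

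(2) We claim that $0.9\|\pi_i-s_j\|\le d_{ij}\le4\|\pi_i-s_j\|$. The upper bound holds because $\rho_j$ and $\|s_j-b_j\|$ are at most $\|s_j-\pi_i\|$. If $j$ is not isolated, the lower bound is the triangle inequality. If $j$ is isolated, then $100\rho_j<d_{ij}+\rho_i$ and $100\rho_i<d_{ij}+\rho_j$. So $99\rho_j<d_{ij}$, which gives both the lower bound and $\pi_i\ne\pi_j$.

The radius of $H_i$ therefore lies in $[0.09D_i,0.4D_i]$. The remaining statements follow from $\rho_i=\gamma_iD_i<0.01D_i$.

(3) Let $p\in C$. Since $r_i\le2\|s_i-a_C\|$, we have
$$\bar\psi_i(p)\lesssim\mathrm{cost}(p,a_C)+\|a_C-s_i\|^z. \tag{3}$$
Event $E$ and the triangle inequality give
$$|C|\,\mathrm{cost}(a_C,S)\lesssim\mathrm{cost}(\Omega\cap C,S)+\mathrm{cost}(\Omega\cap C,a_C). \tag{4}$$
By the definition of $\lambda$, the right side is at most $\lambda+2\,\mathrm{cost}(\Omega\cap C,a_C)\lesssim\lambda+|C|\Delta_C$. Hence $\min_i\bar\psi_i(p)\lesssim\mathrm{cost}(p,a_C)+\Delta_C+\lambda/|C|$. Now apply (1).

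(4) Let $R_i$ be attained at a point $p\in C\cap H_i$.

Suppose first that $s_i$ is the unique center nearest to $a_C$. Then (1) and (3) give $R_i\lesssim1/m+(k/m)|C|\,\mathrm{cost}(a_C,S)$. Each cluster occurs in this way for at most one $i$, and the right sides of (4) sum to $O(1)$.

Otherwise $\|a_C-s_j\|\le\|a_C-s_i\|$ for some $j\ne i$. Then
$$0.6D_i\le\|p-s_j\|\le2\|p-a_C\|+\|p-s_i\|\le2\|p-a_C\|+0.41D_i .$$
So $\|p-s_i\|\lesssim\|p-a_C\|$, and hence $\|a_C-s_i\|\lesssim\|p-a_C\|$. Now (1) and (3) give $R_i\lesssim1/m$. ∎

### 3.2 Witness Family

Fix $i$. A *constraint* is a function
$$e(y)=\big(\|p-y\|-\theta\big)_+/r_i,\qquad\theta=\|p-b_i\|+l\varepsilon r_i,$$
where $p$ is a sample point and $l$ is an integer with $|l|\le1/\varepsilon$. If $r_i=0$, let $e=0$. A constraint is convex, $(1/r_i)$-Lipschitz, and described by two symbols. A point $y$ *satisfies* it if $e(y)=0$. For a multiset or distribution $Z$ of constraints, $e_Z$ denotes their mean.

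For $x\in B_i$, let $e_{p,x}$ be the constraint at $p$ with the least $\theta$ that $x$ satisfies. Define
$$\psi_i(p,y)=\big(\|p-y\|+\varepsilon r_i\big)^z,\qquad v_i(p)=zr_i\big(\|p-s_i\|+3r_i\big)^{z-1}.$$
The term $\varepsilon r_i$ will absorb an estimation error. The function $\psi_i(p,\cdot)$ is convex, and it is at most $\bar\psi_i(p)$ on $B_i$. By the mean value theorem, for $x,y\in B_i$,
$$\big(\psi_i(p,y)-\|p-x\|^z\big)_+\le v_i(p)\big(e_{p,x}(y)+2\varepsilon\big). \tag{5}$$
From $r_i\le2\rho_i$ and Lemma 3.2(2), we also get
$$\sum_{p\in V_i}w(p)v_i(p)\lesssim c_i,\qquad U_i:=\sum_{p\in V_i\cap Q}w(p)v_i(p)\lesssim\gamma_ic_i. \tag{6}$$

Let $\mathcal A$ be a rule that maps multisets of $n$ constraints to points of $B_i$. For a list of $2n-1$ constraints, let $\mathrm{Bag}_{\mathcal A}$ be the average of $\mathcal A(Z)$ over all its sublists $Z$ of length $n$.

**Lemma 3.3 (Bagging).** Let $\nu$ be a distribution on constraints. Suppose that $e_Z(\mathcal A(Z))\le\kappa$ for every multiset $Z$ of $n$ constraints from its support. If the list is drawn i.i.d. from $\nu$, then
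$$\mathbb E\,e_\nu(\mathrm{Bag}_{\mathcal A})\le\kappa+2Tn^{-1/q}.$$

*Proof.* Assume $r_i>0$, and draw $e_1,\dots,e_{2n}$ i.i.d. from $\nu$. For an $n$-subset $I\subseteq[2n]$, let $y_I=\mathcal A((e_a)_{a\in I})$. Let $y^{(a)}$ be the average of $y_I$ over all $I\not\ni a$. By symmetry, the quantity to bound is $\mathbb E\frac1{2n}\sum_ae_a(y^{(a)})$.

Fix the $e_a$, and let $\ell_a\le e_a$ be an affine function that touches $e_a$ at $y^{(a)}$. Write $\ell_a(y)=\ell_a(b_i)+\langle g_a,y-b_i\rangle/r_i$, where $\|g_a\|_*\le1$. For a uniform $I$,
$$\frac1{2n}\sum_ae_a(y^{(a)})=\mathbb E_I\frac1n\sum_{a\notin I}\ell_a(y_I)\le\mathbb E_I\frac1n\sum_{a\in I}\ell_a(y_I)+\frac1n\,\mathbb E_I\Big\|\sum_{a\notin I}g_a-\sum_{a\in I}g_a\Big\|_* ,$$
because the constants $\ell_a(b_i)$ cancel in expectation.

The first term is at most $\kappa$. For the second, generate $I$ by pairing the indices at random and choosing one index from each pair. Given the pairing, the vector is a randomly signed sum of $n$ vectors of dual norm at most $2$. Definition 1.2 finishes the proof. ∎

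Let $\mathrm{Feas}$ be a fixed deterministic rule that returns a point of $B_i$ satisfying a given multiset of constraints, whenever such a point exists. Put $n_l=\lceil(T2^l)^q\rceil$.

> **Algorithm 3: Draw$(i,Z)$**, for a possibly empty multiset $Z$ of constraints
>
> 1. By a fixed deterministic rule, find $x^*\in B_i$ that satisfies $Z$ and, subject to this, minimizes $\mathrm{cost}(\Omega\cap H_i,\cdot)$ up to a factor $1+\varepsilon$.
> 2. Let $\nu$ be the equal mixture of two components: the uniform distribution on $Z$, and the distribution of $e_{p,x^*}$ for $p\in\Omega\cap H_i$ drawn proportionally to $w(p)v_i(p)$. Omit a component that is empty or has total weight zero. If both are omitted, return $b_i$.
> 3. Draw $l\sim\omega$, and return $\mathrm{Feas}$ of $n_l$ i.i.d. constraints from $\nu$.

Let $\mathcal A_i(Z)\in B_i$ be the expected output of Draw$(i,Z)$. This point is determined by $B_i$, $Z$ and $\Omega\cap H_i$.

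### 3.3 Lifting Algorithm

Call $i$ *active* at scale $h$ if $\gamma_i\ge2^{-h}$. An inactive center is isolated.

> **Algorithm 4: Lifting**
>
> 1. Run Stabilize$(S)$, and compute the balls $B_i$ and the homes $H_i$.
> 2. For each scale $h$ and each $i$, define $x_i^h$ as follows. If $i$ is active and $U_i>0$, let $n_{i,h}=\lceil(T\gamma_i2^h)^q\rceil$. Draw $2n_{i,h}-1$ independent constraints $e_{p,s_i}$, with $p\in V_i\cap Q$ chosen proportionally to $w(p)v_i(p)$. Let $x_i^h$ be $\mathrm{Bag}_{\mathcal A_i}$ of this list. In all other cases let $x_i^h=\mathcal A_i(\emptyset)$.
> 3. Let $F_h(p)=\mathbf 1[p\in Q]\cdot\min_i\psi_i^h(p)$, where
> $$\psi_i^h(p)=\begin{cases}\psi_i(p,x_i^h)&\text{if } i\text{ is active},\\ \big((1+84\cdot2^{-h})\,\|p-\pi_i\|\big)^z&\text{otherwise.}\end{cases}$$
> 4. Compute estimates $\tilde x_i^h$ of the $x_i^h$ as described below. Using these estimates, find the scale $j$ that minimizes $\Omega F_j$.
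>
> **Output:** $S'=\{\tilde x_1^j,\dots,\tilde x_k^j\}$.

**Running time.** Each $x_i^h$ is the expectation of a random point of $B_i$, obtained by running Draw on a random sublist. Sampling this point takes two convex programs. Let $\tilde x_i^h$ be the mean of $N=100k(\bar h+1)d\varepsilon^{-4}$ independent samples.

By John's theorem the norm is within a factor $\sqrt d$ of a Euclidean norm, so $\mathbb E\|\tilde x_i^h-x_i^h\|^2\le dr_i^2/N$. Hence, with probability at least $0.99$, all estimates have error at most $\varepsilon^2r_i$. In that case each $F_h$ is evaluated up to a factor $1\pm O(\varepsilon)$, and
$$\|p-\tilde x_i^j\|^z\le\psi_i(p,x_i^j)\ \text{ for all } p \text{ and } i,\qquad\Omega F_j\le(1+O(\varepsilon))\min_h\Omega F_h. \tag{7}$$

### 3.4 Cost Preservation

We apply Lemma 2.2 to two kinds of words.

*Home words* specify a home $H_i$, a ball $B_i$, and a list of $2n_l-1$ constraints. The region is $H_i$. The function is $\mathbf 1[p\in H_i]\,\psi_i(p,y)$, where $y$ is $\mathrm{Bag}_{\mathrm{Feas}}$ of the list; an empty list stands for $y=b_i$. A home takes $O(1)$ symbols, so the length is $O(T^q2^{ql})$.

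*Outer words* specify a function $F_h$, with region $Q$. Such a word contains:

- the scale $h$ and the balls of the centers that are not isolated;
- the points of $A$ that are not $\pi_i$ for any isolated $i$;
- for each active center, the point $\pi_i$, whether it is isolated, the ball $B_i$, and its list of constraints.

The first two items determine all homes, and hence $Q$. Since $|A|=k$, Lemma 3.2(2) shows that the two items list equally many objects, at most $\sum_i\gamma_i^q$. The word and the samples *inside the homes* then determine $F_h$, as Lemma 2.2 requires. Each active center needs $O((T\gamma_i2^h)^q)$ symbols. By Lemma 3.2(1), the total length is $O(T^q2^{qh}/\lambda)$.

Two concatenated words with the same region describe the difference of their functions. Malformed words, including those with infeasible constraints, describe zero. Let $\mathcal B$ be the event of Lemma 2.2 for this family, and put $L=T^q\log(tm)$. The choice of $m$ gives
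$$kL\varepsilon^{-q}/m\lesssim\varepsilon. \tag{8}$$

**Lemma 3.4 (Homes).** Suppose that $s_i$ satisfies $Z$, and let $y=\mathcal A_i(Z)$. If $Z\neq\emptyset$, then $e_Z(y)\lesssim\varepsilon$. On the event $\mathcal B$,
$$\sum_{p\in\Omega'\cap H_i}w(p)\psi_i(p,y)\le\mathrm{cost}(\Omega\cap H_i,s_i)+O\big(\varepsilon c_i+R_iL\varepsilon^{-q}\big).$$

*Proof.* Let $x^*$ and $\nu$ be as in Draw. The point $x^*$ satisfies every constraint in the support of $\nu$. For each scale $l$, draw $2n_l-1$ constraints i.i.d. from $\nu$, and let $y_l$ be $\mathrm{Bag}_{\mathrm{Feas}}$ of them. If both components of $\nu$ are omitted, take $y_l=b_i$ and read $e_\nu$ as zero.

Then $y=\sum_l\omega_l\,\mathbb Ey_l$. Lemma 3.3 with $\kappa=0$ gives $\mathbb E\,e_\nu(y_l)\le2\cdot2^{-l}$. Since $e_Z\le2e_\nu$, convexity and (2) prove the first claim.

For the second claim, put
$$f_l(p)=\mathbf 1[p\in H_i]\,\psi_i(p,y_l),\qquad f(p)=\mathbf 1[p\in H_i]\,\|p-x^*\|^z .$$
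On $\mathcal B$, each $f_l-f_{l-1}$ is $O(L2^{ql})$-balanced, whichever constraints were drawn. Apply Lemma 2.3 with $R=R_i$ and average over $j\sim\omega$:
$$\sum_j\omega_j\,\Omega'f_j\le(1+\varepsilon)\,\Omega f+2\sum_l\omega_l\,\Omega(f_l-f)_++O(R_iL\varepsilon^{-q}).$$

Take expectations over the constraints. By convexity, the left side becomes at least the sum in the statement. By (5) and (6), $\mathbb E\,\Omega(f_l-f)_+\lesssim2^{-l}c_i$, so the middle term is $O(\varepsilon c_i)$ by (2). Finally, $s_i$ is feasible in step 1 of Draw, so $\Omega f\le(1+\varepsilon)\,\mathrm{cost}(\Omega\cap H_i,s_i)$, and this last cost is at most $c_i$. ∎

Now put $F(p)=\mathbf 1[p\in Q]\,\mathrm{cost}(p,S)$ and $\xi=\sum_h\omega_h\,\Omega(F_h-F)_+$.

**Lemma 3.5 (Outside the homes).** For all $p\in Q$, $i$ and $h$, we have $\psi_i(p,x_i^h)\le\psi_i^h(p)\lesssim\bar\psi_i(p)$. Moreover, $\mathbb E\,\xi\lesssim\varepsilon$ over the coins of Algorithm 4.

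*Proof.* The pointwise bounds are clear for active $i$. For inactive $i$, Lemma 3.2(2) gives
$$\|p-s_i\|+3r_i\le\|p-\pi_i\|+7\rho_i\le(1+84\gamma_i)\|p-\pi_i\|,\qquad\|p-s_i\|\ge(1-12\gamma_i)\|p-\pi_i\| .$$
Since $\gamma_i<\min\{2^{-h},0.01\}$, it follows that
$$\bar\psi_i(p)\le\psi_i^h(p)\le(1+O(2^{-h}))\|p-s_i\|^z .$$
This proves the pointwise bounds.

Next,
$$\Omega(F_h-F)_+\le\sum_i\sum_{p\in V_i\cap Q}w(p)\big(\psi_i^h(p)-\|p-s_i\|^z\big)_+ .$$
An inactive $i$ contributes $O(2^{-h}c_i)$. For an active $i$, apply (5) and then Lemma 3.3 to the rule $\mathcal A_i$, for which $\kappa=O(\varepsilon)$ by Lemma 3.4. By (6), the expected contribution is at most
$$U_i\big(O(\varepsilon)+2Tn_{i,h}^{-1/q}\big)\lesssim\gamma_ic_i\big(\varepsilon+2^{-h}/\gamma_i\big)\lesssim2^{-h}c_i .$$
Summing over $i$ gives $\mathbb E\,\Omega(F_h-F)_+\lesssim2^{-h}$. Now use (2). ∎

**Proof of Theorem 3.1.** Fix a sample $\Omega$ satisfying $E$ and an input solution $S_{\rm in}$. With probability at least $0.98$ over the coins of Algorithm 4, (7) holds and $\xi\lesssim\varepsilon$. Suppose that this happens and that $\mathcal B$ holds. By (7) and Lemma 3.5,
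$$\mathrm{cost}(\Omega',S')\le\Omega'F_j+\sum_i\sum_{p\in\Omega'\cap H_i}w(p)\psi_i(p,x_i^j).$$

Each $x_i^j$ is an average of points $\mathcal A_i(Z)$ with $Z$ satisfied by $s_i$. By convexity, Lemma 3.4, Lemma 3.2(1,4) and (8), the double sum is at most
$$\sum_i\mathrm{cost}(\Omega\cap H_i,s_i)+O(\varepsilon).$$

For the first term we apply Lemma 2.3 to $F,F_0,\dots,F_{\bar h}$. By Lemmas 3.2(3) and 3.5, we may take $R=O(\lambda k/m)$. The differences $F_h-F_{h-1}$ are $O(L2^{qh}/\lambda)$-balanced. By (7), the bracket is at most $O(\varepsilon)(\Omega F+\xi)=O(\varepsilon)$. Therefore
$$\Omega'F_j\le\Omega F+O(\varepsilon)+O\Big(\frac{\lambda k}m\cdot\frac L\lambda\cdot\varepsilon^{-q}\Big)=\Omega F+O(\varepsilon).$$
Since $\Omega F+\sum_i\mathrm{cost}(\Omega\cap H_i,s_i)=\mathrm{cost}(\Omega,S)$, there is a constant $K_1$ with
$$\mathrm{cost}(\Omega',S')\le\mathrm{cost}(\Omega,S_{\rm in})+K_1\varepsilon. \tag{9}$$

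It remains to pass from $\Omega'$ to $P$. Call $\Omega$ *bad* if it satisfies $E$ and, for some $S_{\rm in}$, the inequality
$$(1-\varepsilon)\,\mathrm{cost}(P,S')\le\mathrm{cost}(\Omega,S_{\rm in})+K_1\varepsilon \tag{10}$$
fails with probability greater than $1/4$. For each bad $\Omega$, fix one such $S_{\rm in}$.

The output $S'$ is independent of $\Omega'$. By Lemma 2.1(2), $\mathrm{cost}(\Omega',S')\ge(1-\varepsilon)\,\mathrm{cost}(P,S')$ with probability at least $0.99$, and then (9) implies (10). So, given a bad $\Omega$, the event $\mathcal B$ fails with probability at least $1/4-0.03>1/5$. Thus $\Pr[\Omega\text{ is bad}]\le5\Pr[\neg\mathcal B]\le0.05$.

Since $1=\Gamma\lesssim\mathrm{cost}(P,S')$, inequality (10) gives property 2. Property 1 is Lemma 2.1(2) for an optimal solution of $P$. The total failure probability is at most $0.07$. ∎

**Remark.** Centers may be restricted to any closed convex set that contains $P$, such as the probability simplex for earth mover's distance: intersect each $B_i$ with that set. The dimension enters only through $N$. If the finite averages $x_i^h$ are computed exactly, the size bound holds in infinite-dimensional Banach spaces as well.

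## 4 Lower Bounds

We first show that convex functions can be simulated by distances in a norm. Let $Y$ be a finite-dimensional normed space. Call $\phi:Y\to\mathbb R$ *admissible* if $\phi(0)=0$ and $\phi$ is the maximum of finitely many affine pieces $\ell(y)=\ell(0)+\langle g_\ell,y\rangle$ with $\|g_\ell\|_*\le1$ and $-1\le\ell(0)\le0$.

**Lemma 4.1.** Let $(\phi_a)_{a\in I}$ be a finite family of admissible functions. There is a norm on $Y\times\mathbb R^I\times\mathbb R$, lying between $\frac12$ and $\frac54$ times $\max\{\|y\|,\|u\|_q,|v|\}$, in which the points $p_a=(0,\mathbf e_a,0)$ satisfy:

1. $\|p_a-(y,0,0)\|=1+\phi_a(y)/4$ whenever $\|y\|\le1$;
2. $\|p_a-(y,u,v)\|\ge\max\big\{1+\phi_a(y)/4-|u_a|,\ (\|u\|_q-1)/2,\ |v|\big\}$ for all $(y,u,v)$;
3. $\|p_a-p_{a'}\|=1$ for $a\ne a'$.

If $\|y\|_q/T\le\|y\|\le\|y\|_q$ on $Y$, this norm is within a factor $5T$ of $\ell_q$.

*Proof.* With $\ell$ ranging over the pieces of $\phi_a$, define
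$$\|(y,u,v)\|=\max\Big\{\frac{\|y\|}2,\ \frac{\|u\|_q}2,\ |v|,\ \max_{a,\ell}\Big|\Big(1+\frac{\ell(0)}4\Big)u_a-\frac{\langle g_\ell,y\rangle}4\Big|\Big\}.$$
At $p_a-(y,u,v)$, the expression indexed by $(a,\ell)$ equals $1+\ell(y)/4-(1+\ell(0)/4)u_a$. This gives (2). In the setting of (1), these expressions are at least $1/2$ and all other terms are at most $1/2$. Item (3) follows from $\max_\ell\ell(0)=0$. The last claim follows from $\frac52\cdot3^{1/q}<5$. ∎

### 4.1 Composable Coresets

**Proof of Theorem 1.4.** Put
$$D=\lfloor(T/(50\varepsilon))^q\rfloor,\qquad\delta=TD^{-1/q}\in[50\varepsilon,100\varepsilon],\qquad G=\lfloor1/(80\delta)\rfloor .$$

A random choice gives a code $W\subseteq\{\pm1\}^D$ of size $2^{\Omega(D)}$ with $|\langle\tau,\tau'\rangle|\le D/800$ for distinct $\tau,\tau'\in W$. For $\sigma\in\{\pm1\}^D$, define its *list*
$$\Lambda(\sigma)=\{\tau\in W:\ |\langle\sigma,\tau\rangle|>D/20\}.$$
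Suppose a list has $J$ elements. Sum them with the signs of $\langle\sigma,\tau\rangle$ and apply Cauchy–Schwarz. This gives $J^2/400\le J+J^2/800$, so $J\le800$.

*The norm.* Let $Y$ consist of vectors $y=(y^1,\dots,y^G)$ with blocks in $\mathbb R^D$, normed by $\max\{\|y\|_q/T,\|y\|_\infty\}$. For $g\in[G]$, $i\in[D]$ and $U\subseteq W$, define *reward* and *test* functions
$$\phi_{g,i,\pm}(y)=\max\{\pm y^g_i,-\delta\},\qquad\phi_{g,U}(y)=\max\Big\{0,\ \max_{\sigma:\,\Lambda(\sigma)\cap U=\emptyset}\frac{\langle\sigma,y^g\rangle}{D\delta}-\frac1{20}\Big\}.$$
They are admissible, because Hölder's inequality gives $|\langle\sigma,y^g\rangle|/(D\delta)\le\|y\|_q/T$.

Let $n_0=\mathrm{poly}(k,T,1/\varepsilon)$ be a sufficiently large multiple of $2D$, and let $N=2Gn_0$. We require $N\ge(1600/\delta)^q$. Apply Lemma 4.1 to the family containing $N$ copies of every reward and test function.

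*The input.* There are $k/2$ *gadgets*, and gadget $j$ is translated by $(0,0,4j)$. Each gadget has $N$ points, and its $l$-th point uses the $l$-th copy of its function.

For each gadget $j$ and block $g$, draw an independent uniform *secret* $\tau_{j,g}\in W$. Also draw $n_0$ independent uniform colorings $\chi:W\to[3200]$. For each of them, add to gadget $j$ a test point with function $\phi_{g,U}$, where $U$ is the color class of $\tau_{j,g}$. The test points form the part $P^1$.

The part $P^2$ depends only on one block $g$, which we choose later. It adds $Gn_0$ reward points to each gadget, divided equally among the $2D$ functions $\phi_{g,i,\pm}$. In total there are $n=Nk/2$ points.

*The planted solution.* In gadget $j$, take the two centers $(y,0,4j)$ with $y^g=\pm\delta\tau_{j,g}$ and all other blocks zero. Both have $\|y\|=1$. Every test function of the gadget vanishes at both, and every reward function equals $-\delta$ at one of them. The cost per point is therefore
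$$\tfrac12+\tfrac12(1-\delta/4)^z=1-z\delta/8+O(\delta^2). \tag{11}$$

*Good solutions reveal secrets.* Consider a gadget and two sign vectors whose lists avoid its secret in block $g$. A test set of that block misses both lists with probability at least $1-1600/3200=1/2$. Apply Hoeffding's inequality and a union bound over the gadgets and the $4^D$ pairs. With probability at least $0.99$, in every such case at least a quarter of the $n_0$ test sets miss both lists. Assume this event.

Let $S$ be any solution. A center $(y,u,v)$ *serves* gadget $j$ if $|v-4j|<2$ and $\|u\|_q\le5$. A center serves at most one gadget, and it is at distance at least $2$ from the points of every gadget it does not serve. Gadget $j$ is *solved* if $\tau_{j,g}\in\Lambda(\mathrm{sign}\,y^g)$ for some center that serves it, where $\mathrm{sign}\,0=1$.

For a point with function $\phi_a$, let $\xi_a$ be the minimum of $4$ and the values $\phi_a(y)$ over the centers serving its gadget. By Lemma 4.1(2), its distance to $S$ is at least $1+\xi_a/4-\sum|u_a|$, where the sum runs over those centers. By Hölder's inequality, the mean of this last sum over all points is at most $10N^{-1/q}\le\delta/160$.

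For a gadget served by $c$ centers, let $\Xi$ be the mean of $\xi_a$ over its reward points plus the mean over its test points. Always $\Xi\ge-\delta$. We claim that an unsolved gadget has
$$\Xi\ge-(c-1)\delta/2-\delta/20. \tag{12}$$
This is immediate for $c=0$ and for $c\ge3$, so let $c\in\{1,2\}$. A center lowers the reward mean below zero by at most $\frac1{2D}\sum_i\min\{|y^g_i|,\delta\}\le\delta/2$.

- If some serving center has $\|y^g\|_1\le D\delta/10$, it lowers that mean by at most $\delta/20$, and (12) follows.
- Otherwise, every test point of block $g$ whose set misses the lists of the serving centers has $\xi_a\ge1/20$. The test mean is then at least $1/(80G)\ge\delta$, so $\Xi\ge0$.

A solved gadget has $c\ge1$, so it satisfies $\Xi\ge-(c-1)\delta/2-\delta$. The mean of $c$ over the gadgets is at most $2$. Hence, if fewer than a tenth of the gadgets are solved, the mean of $\Xi$ is at least $-0.65\delta$.

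In that case the mean distance is at least $1-0.7\delta/8$. By convexity, the cost per point is at least $1-0.7z\delta/8$. For small $\varepsilon$, this exceeds (11) by a factor of at least $1+\delta/40>1+\varepsilon$. So every $(1+\varepsilon)$-approximate solution solves at least $k/20$ gadgets.

*Information.* Let $\boldsymbol\tau_g=(\tau_{j,g})_j$. For a fixed $S$, the gadgets are solved independently, with probabilities summing to at most $800k/|W|$. The probability of solving at least $k/20$ of them is thus at most
$$(16000e/|W|)^{k/20}=2^{-\Omega(kD)}.$$
By Fano's inequality, a random output $S$ that is $(1+\varepsilon)$-approximate with probability at least $1/2$ has mutual information
$$I(\boldsymbol\tau_g;S)\gtrsim kD. \tag{13}$$
An APC yields such an output from the summaries alone, by lifting an optimal solution of their union.

For part 1, condition on the colorings and on the coins of all algorithms. These are independent of the secrets. A test point is now specified by its position in the input and by one color. So the summary $M$ of $P^1$ has entropy at most $b+O(s\log n)$.

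The blocks have independent secrets, and $M$ does not depend on the choice of $g$. Hence for some $g$, the conditional information in $M$ about $\boldsymbol\tau_g$ is at most $(b+O(s\log n))/G$. Use this $g$ in $P^2$. Then (13) gives
$$b+s\log n\gtrsim kDG\gtrsim kT^q\varepsilon^{-q-1}.$$

For part 2, fix any $g$. In each gadget, take two reward points as representatives and split the gadget evenly between them. This solution is $O(1)$-approximate, since all pairwise distances are at least $1$ and those within a gadget equal $1$.

The sampling probabilities are then $O(1/n)$ and do not depend on the secrets. A sample of expected size $m$ contains $O(m/G)$ test points of block $g$ in expectation. Given the colorings, the other secrets and the sampled positions, each of these points carries $O(1)$ bits about $\boldsymbol\tau_g$, and all other points carry none. By (13), $m\gtrsim kDG$. ∎

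### 4.2 Strong Coresets

**Proof of Theorem 1.5.** In $Y=\ell_2^{O(n)}$, choose unit vectors $y_J$, one for each $J\subseteq[n]$, with pairwise inner products at most $1/2$. Following [Fel16], define for $a\in[n]$
$$\phi_a(y)=\max\Big\{0,\ \max_{J\not\ni a}\langle y_J,y\rangle-\tfrac12\Big\}.$$
Then $\phi_a(y_J)$ equals $0$ if $a\in J$ and $1/2$ otherwise.

Apply Lemma 4.1 with $q=2$ and $T=1$, and let $P=\{p_1,\dots,p_n\}$. The dimension is $d=O(n)$. A weighted set supported on $J$ has the same cost at the centers $0$ and $(y_J,0,0)$. If $|J|\le n/2$, the true costs of these centers are $n$ and at least $17n/16$. Both cannot be preserved within $1\pm1/40$. ∎

### 4.3 Classification of Banach Spaces

**Lemma 4.2.** Let $k=1$ and $\beta<2^z$, and fix $s$ and $b$. If $d$ is large enough, no summary of $s$ input points and $b$ bits yields a $\beta$-approximation with probability $1/2$ on all inputs in $\ell_\infty^d$.

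*Proof.* Choose $n$ with $(n-s)2^z>\beta n$. Let $p_a=\tau+\sigma_a$, where $\tau,\sigma_1,\dots,\sigma_n$ are independent and uniform in $\{\pm1\}^d$. The planted center $\tau$ has cost $n$.

Fix the coins of the lifting algorithm, $s$ indices and a string of $b$ bits. The resulting output $x$ is a function of the $s$ chosen points. In a coordinate where they all vanish, any other point $p$ equals $2$ or $-2$ with conditional probability $1/4$ each. Coordinates are independent, so
$$\Pr\big[\|p-x\|_\infty<2\big]\le(1-2^{-s-2})^d .$$
Take a union bound over the indices, the strings and $p$. With probability tending to $1$ as $d$ grows, every possible summary leads to cost at least $(n-s)2^z$. ∎

**Proof of Corollary 1.6.** The upper bound is Theorem 1.3 for $q>q_X$, together with the remark in Section 3.

For the lower bounds we use the Maurey–Pisier theorem [MP76]. It states that if $p$ is the supremum of the Rademacher types of an infinite-dimensional Banach space, then for every $d$ the space has a subspace within a factor $2$ of $\ell_p^d$. Apply it to $X^*$. Each type below $p$ gives Definition 1.2 with its conjugate exponent, and the copies of $\ell_p^d$ rule out every exponent below the conjugate of $p$. Hence $1/p+1/q_X=1$.

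By duality, $X$ has quotients within a factor $2$ of $\ell_{q_X}^d$ for every $d$. Let $X_0$ be the space of Theorem 1.4 with $T=1$ and $q=q_X$, or that of Lemma 4.2 if $q_X=\infty$. We obtain a linear contraction $\Pi:X\to X_0$ under which each $y$ has a preimage $\hat y$ of norm at most $11\|y\|$. Renorm $X$ by
$$\|x\|'=\max\{\|\Pi x\|,\ \|x\|/100\}.$$

Replace the untranslated input points, the untranslated planted centers and the gadget translations by fixed preimages. Before translation, points have norm at most $2$ and planted centers have norm at most $1$. Their distances are at least $3/4>33/100$, so these distances are unchanged under $\|\cdot\|'$. The cost of the planted solution is therefore unchanged, while applying $\Pi$ never increases the cost of a solution. Both lower bounds compare the output only with the planted solution, so they carry over to $(X,\|\cdot\|')$. ∎

## References

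- [BCPSS24] N. Bansal, V. Cohen-Addad, M. Prabhu, D. Saulpic, C. Schwiegelshohn. Sensitivity sampling for $k$-means: worst case and stability optimal coreset bounds. FOCS 2024.
- [BD07] S. Ben-David. A framework for statistical clustering with constant time approximation algorithms for $k$-median and $k$-means clustering. *Machine Learning*, 2007.
- [Bre96] L. Breiman. Bagging predictors. *Machine Learning*, 1996.
- [CK26] A. Carmel, R. Krauthgamer. Coresets for $k$-means: when does uniform sampling suffice? arXiv:2610.31491.
- [CKP26] A. Carmel, R. Krauthgamer, N. Petruschka. Optimal stable coresets for geometric median via uniform sampling. arXiv:2606.30348.
- [CLSS22] V. Cohen-Addad, K. G. Larsen, D. Saulpic, C. Schwiegelshohn. Towards optimal lower bounds for $k$-median and $k$-means coresets. STOC 2022.
- [CLY24] D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.
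- [CSS21] V. Cohen-Addad, D. Saulpic, C. Schwiegelshohn. A new coreset framework for clustering. STOC 2021.
- [Fel16] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS 2016.
- [FL11] D. Feldman, M. Langberg. A unified framework for approximating and clustering data. STOC 2011.
- [FMS07] D. Feldman, M. Monemizadeh, C. Sohler. A PTAS for $k$-means clustering based on weak coresets. SoCG 2007.
- [GMMMO03] S. Guha, A. Meyerson, N. Mishra, R. Motwani, L. O'Callaghan. Clustering data streams: theory and practice. *IEEE TKDE*, 2003.
- [HHLX26] J. Hu, L. Huang, J. Li, B. Xu. Tight coreset bounds for $(k,z)$-clustering in Euclidean and doubling metrics. arXiv:2610.34373.
- [HLW24] L. Huang, J. Li, X. Wu. On optimal coreset construction for Euclidean $(k,z)$-clustering. STOC 2024.
- [HM04] S. Har-Peled, S. Mazumdar. On coresets for $k$-means and $k$-median clustering. STOC 2004.
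- [JKLZ24] S. H.-C. Jiang, R. Krauthgamer, J. Lou, Y. Zhang. Coresets for kernel clustering. *Machine Learning*, 2024.
- [Lar23] K. G. Larsen. Bagging is an optimal PAC learner. COLT 2023.
- [LS10] M. Langberg, L. Schulman. Universal $\varepsilon$-approximators for integrals. SODA 2010.
- [LW86] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- [MHS19] O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT 2019.
- [Mon26] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.
- [MP76] B. Maurey, G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Mathematica*, 1976.
- [PSS26] M. Prabhu, C. Schwiegelshohn, S. Shyam. Approximation preserving coresets. ICML 2026. arXiv:2606.17316.
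- [SSSS09] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. COLT 2009.
- [SW18] C. Sohler, D. P. Woodruff. Strong coresets for $k$-median and subspace approximation: goodbye dimension. FOCS 2018.
- [TJ74] N. Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$. *Studia Mathematica*, 1974.

## A Sensitivity Sampling

### A.1 Proof of Lemma 2.1

Let $Y=\sum_pN_p\alpha_p$, where the $N_p$ are independent Poisson variables and $0\le\alpha_p\le\alpha$. For $x\ge0$, the Chernoff bound gives
$$\Pr\big[|Y-\mathbb EY|>\mathbb EY/2+x\big]\le2\exp\big(-\Omega((\mathbb EY+x)/\alpha)\big).$$
We apply it three times:

- to the sample size of a part, with $\alpha=1$ and $x=m$;
- to the weight of a cluster, with $\alpha=4k|C|/m$ and $x=0$;
- to the cost of a cluster, with $\alpha=4\Gamma_u/m$ and $x=\Gamma_u/k$. The case $\Gamma_u=0$ is trivial.

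Each of these $O(tk)$ conditions fails with probability at most $2e^{-\Omega(m/k)}$. This proves the first claim.

For the second claim, averaging the triangle inequality over $C$ gives, for $p\in C$,
$$\mathrm{cost}(p,S)\lesssim\mathrm{cost}(p,a_C)+\Delta_C+\mathrm{cost}(C,S)/|C| .$$
By (1) and $\mathrm{cost}(P,S)\gtrsim1$, we get $w(p)\,\mathrm{cost}(p,S)\lesssim(k/m)\,\mathrm{cost}(P,S)$. The estimator $\mathrm{cost}(\Omega,S)$ is unbiased, and its variance is
$$\sum_pw(p)\,\mathrm{cost}(p,S)^2\lesssim(k/m)\,\mathrm{cost}(P,S)^2 .$$
Chebyshev's inequality completes the proof. ∎

### A.2 Proof of Lemma 2.2

With probability at least $0.995$ we have $|\Sigma|\le8tm$, and then the alphabet has size at most $M=O(tm)$. Given $\Sigma$, each of its elements belongs to $\Omega$ or to $\Omega'$ according to an independent fair coin.

Fix a word of length $\ell$ and condition on the coins outside its region. Its function $f$ is now fixed. For $g\in\{f,|f|\}$, the difference $\Omega'g-\Omega g$ is a sum of the numbers $w(p)g(p)$ with independent uniform signs. By Hoeffding's inequality, $f$ fails to be $L$-balanced with probability at most $4e^{-L/2}$.

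Take $L=6\ell\ln M$. The total failure probability over all words is at most $\sum_{\ell\ge1}4M^{\ell}M^{-3\ell}\le0.005$. ∎

### A.3 Proof of Lemma 2.3

Let $g$ be $L'$-balanced with $w|g|\le R$, and put $\Theta=\Omega|g|+\Omega'|g|$. Then $\sum_{p\in\Sigma}w(p)^2g(p)^2\le R\Theta$. The inequality for $|g|$ gives $\Theta\le2\,\Omega|g|+\sqrt{L'R\Theta}$, and hence $\Theta\le4\,\Omega|g|+L'R$. So for every $\eta\in(0,1]$,
$$\Omega'g-\Omega g\le\sqrt{L'R\Theta}\le\eta\,\Omega|g|+2L'R/\eta .$$

Apply this to $g=f_h-f_{h-1}$ with $L'=L2^{qh}$ and $\eta=\eta_h:=\omega_h/4$, and sum over $h\le j$. We have
$$|f_h-f_{h-1}|\le|f_h-f|+|f_{h-1}-f|,\qquad\eta_h+\eta_{h+1}\le\omega_h,\qquad\eta_0\le\varepsilon ,$$
where $\eta_{\bar h+1}=0$. Therefore
$$\Omega'f_j\le\Omega f_j+\varepsilon\,\Omega f+\sum_h\omega_h\,\Omega|f_h-f|+8RL\sum_h2^{qh}/\omega_h .$$
Since $q>3/2$, the last sum is dominated by its term $h=\bar h$, so it is $O(\varepsilon^{-q})$. Substituting $|f_h-f|=f-f_h+2(f_h-f)_+$ gives the claim. ∎
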